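# Effective temperature in the extreme statistics of Gaussian signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum of a periodic Gaussian signal whose power spectrum is nonincreasing and may depend arbitrarily on the sample size. Its fluctuations are governed by one inverse temperature $\beta$, given by an explicit minimum over frequencies. When $0<\beta<\infty$, this number is the exact threshold for exponential moments of the centred maximum, and every limit law is a Gumbel variable of scale $1/\beta$ plus an independent function of the low modes. We identify that function when the low modes converge to a continuous signal or to $1/f$ noise. This yields all limit shapes, with their domains of attraction, for monotone regularly varying spectral densities. For $1/f^\alpha$ noise we obtain the leading finite-size scaling form of the distribution, uniformly in $0\le\alpha\le1$.

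---

For independent variables, extreme value statistics (EVS) provides both a list of limit laws and a rule for deciding which one applies [1]. Correlated signals have mostly been treated one model at a time. Györgyi, Moloney, Ozogány and Rácz [2] recast the independent case as a renormalization flow and suggested that such an approach might also find limit laws in correlated systems. Their main example, Gaussian $1/f^\alpha$ noise, shows why this is needed. The limit is Gumbel for every $\alpha<1$ [4], yet simulations depart from the independent case already near $\alpha=0.5$ [2,3].

At $\alpha=1$, the freezing scenario predicts a sum of two Gumbel variables [5]. Convergence of the maximum is known for logarithmically correlated fields whose covariance is controlled down to the smallest scale [6], and Remy [7] proved the exact formula for the random shift on the circle. Variance profiles that change with scale have been treated on trees [8,9] and, in a weakly correlated regime, for the planar free field [10]. For general stationary signals, superconcentration methods bound the fluctuations [11], but give neither sharp constants nor limit laws.

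In this paper we assume only that the spectrum is monotone. First, we show that the high frequencies act on the maximum like a heat bath, and we compute its temperature. The formula is suggested by the freezing point of generalized random energy models [8], but our proof needs no tree, no limiting variance profile and no estimate of the centring. Next, we determine how the low modes enter when they form a continuous signal or $1/f$ noise. We then apply the results to regularly varying spectra and to the crossover at $\alpha=1$, and close with what remains open.

Let $\mathbb T=\mathbb R/\mathbb Z$, and write $|t|$ for the distance to $0$. With independent standard normal variables $\xi_k,\eta_k$, put
$$
X_N(t)=\sum_{1\le k\le N/2}\sqrt{S_N(k)}\,(\xi_k\cos2\pi kt+\eta_k\sin2\pi kt),\qquad M_N=\max_j X_N(j/N).
$$
Thus $M_N$ is the maximum measured from the mean of the signal. **Throughout, $S_N$ is nonincreasing in $k$**, not identically zero, and zero for $k>N/2$. Define
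$$
V_N(k)=\sum_{j\le k}S_N(j),\qquad b_N(K)=\min_{K\le k\le N/2}\sqrt{\frac{2\ln k}{V_N(k)}}\quad(K\ge2).
$$
We let $N\to\infty$ along a sequence for which $S_N(k)\to S(k)<\infty$ for each $k$, and for which
$$
\beta=\lim_{K\to\infty}\liminf_N b_N(K)=\lim_{K\to\infty}\limsup_N b_N(K)\in[0,\infty]\tag{1}
$$
exists. After normalizing $S_N(1)=1$, every sequence has such a subsequence.

Let $X$ be the formal series with spectrum $S$, and $X^{\le K}$ its partial sums. The first $K$ modes generate the $\sigma$-field $\mathcal F_K$, and all modes generate $\mathcal F$. Let $G,G'$ be independent Gumbel variables, $P(G\le x)=\exp(-e^{-x})$, independent of the modes. We write $\widehat A=A-EA$.

**Theorem 1.**

(a) If $0\le\lambda<\beta$, then $Ee^{\lambda\widehat M_N}$ stays bounded. If $0<\beta<\infty$, then $Ee^{\beta\widehat M_N}\to\infty$.

(b) If $0<\beta<\infty$, every subsequential limit in law of $\widehat M_N$, taken jointly with the modes, has the form $\beta^{-1}(G+\ln Z)$ with an $\mathcal F$-measurable $Z\in(0,\infty)$.

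(c) If $\beta=0$, then $b_N(2)\,\widehat M_N\Rightarrow\widehat G$.

**Theorem 2.**

(a) Suppose that the series $X$ converges uniformly almost surely. If $0<\beta<\infty$, then $\widehat M_N$ converges in law to the centred version of
$$
\beta^{-1}\Big(G+\ln\int_{\mathbb T}e^{\beta X(t)}dt\Big).
$$
If $\beta=\infty$, it converges to the centred version of $\max X$.

(b) Suppose that $S(k)=1/k$ and $\beta>0$. Then $\kappa=\beta^2/2\le1$, and
$$
\beta\widehat M_N\Rightarrow\widehat G+\kappa\widehat G'.
$$

These limits hold in total variation and with all moments.

We begin with some Gaussian tools. We write $\|\cdot\|$ for the supremum norm and use Gaussian concentration freely. Consider a stationary field with variance at most $v$ whose derivative has variance at most $vL^2$, where $L\ge2$. By Rice's formula, its expected norm is at most $C\sqrt{v\ln L}$. As $L\to\infty$, its maximum is at most $(1+o(1))\sqrt{2v\ln L}$ with probability tending to one.

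A Gaussian vector conditioned on a convex set has log-concave marginals, and the conditioning does not increase the variance of linear functionals [12]. If $p(x)$ is the probability that a Gaussian maximum exceeds $x$, and $\bar\Phi$ is the normal tail, then $\bar\Phi^{-1}(p(x))$ is concave [13].

A log-concave density with mean $y$ and standard deviation $s$ is at least $c/s$ on $[y-cs,y+cs]$, and gives mass at least $1/e$ to $(-\infty,y]$. Weak convergence of log-concave laws to a nondegenerate limit implies convergence in total variation and of all moments [14]. The last sentence of Theorem 2 therefore follows from the first lemma.

**Lemma 1.** The maximum of a cyclically stationary Gaussian vector $(A_j)$ has a log-concave law.

*Proof.* By symmetry, it is the law of $A_0$ conditioned on the convex set $\{A_0\ge A_j\text{ for all }j\}$. ∎

The next lemma is a form of the anti-concentration argument of [15].

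**Lemma 2.** Let $Y$ be a continuous centred Gaussian field on $\mathbb T$ with constant variance $v>0$. Let $w:\mathbb T\to[-\infty,\infty)$ be deterministic and upper semicontinuous (usc), and let $p(x)=P(\max(w+Y)>x)$. For $b,z\ge0$,
$$
p(x+z)\ge e^{-bz-z^2/2v}\,[\,p(x)-P(\max Y>bv)\,].
$$

*Proof.* By approximation, take a finite ordered index set. Let $E_i$ be the event that $i$ is the first maximizer, the maximum exceeds $x$, and $Y(i)\le bv$. Shift $Y$ by $z\,\mathrm{Cov}(Y(\cdot),Y(i))/v$. This raises coordinate $i$ by $z$ and the others by at most $z$. The shifted events are therefore disjoint, and on them the maximum exceeds $x+z$. By the Cameron–Martin formula, their probabilities are at least $e^{-bz-z^2/2v}P(E_i)$. Sum over $i$. ∎

**Lemma 3.** For $K\ge0$ and $0<\delta\le1/2$ there is a Gaussian moving average $F$, independent of $\mathcal F_K$ and with dependence range $\delta$, such that
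$$
E\|X_N^{>K}-F\|\le C\sqrt{S_N(K+1)\,\delta^{-1}\ln(1/\delta)}.
$$

*Proof.* Write $X_N^{>K}$ as the convolution of a kernel with a white noise independent of $\mathcal F_K$. To obtain $F$, multiply the kernel by $\chi(t/\delta)$, where $\chi$ is smooth, even, supported in $[-1/2,1/2]$, and $\chi(0)=1$.

First take Fourier amplitudes $1_{|k|\le j}$. The amplitudes of the error are then at most $C(1+\delta\,||k|-j|)^{-3}$. Hence the error is the real part of $e^{2\pi ijt}$ times an envelope with variance $O(\delta^{-1})$ and derivative variance $O(\delta^{-3})$. Its expected norm is at most $C\sqrt{\delta^{-1}\ln(1/\delta)}$.

By monotonicity, the actual amplitudes are a linear combination of such indicators, with coefficients of total absolute value at most $2\sqrt{S_N(K+1)}$. ∎

We now turn to the estimate that fixes the temperature. It holds for each $N$, so we drop that index.

**Proposition 4.** Suppose that $V(k)\le2\lambda_0^{-2}\ln k+B$ for all $k$. For $0<\lambda<\lambda_0$,
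$$
Ee^{\lambda(M-EM)}\le C(\lambda,\lambda_0,B).
$$

We follow the best first-moment bound on $M$ as the resolution is coarsened. For real $0\le n\le\ln N$, let $I_n$ consist of $\lceil Ne^{-n}\rceil$ consecutive grid points starting at $0$. For $a>0$, set
$$
\psi_n(a)=\frac1a\ln E\,e^{a\max_{I_n}X},\qquad \phi_n(a)=\psi_n(a)+\frac na .
$$
For $n\le n'$, the set $I_n$ is covered by at most $2e^{n'-n}$ translates of $I_{n'}$. Together with Jensen's inequality, this gives
$$
\phi_n-\frac{\ln2}{a}\le\phi_{n'}\le\phi_n+\frac{n'-n}{a},\qquad \phi_n\ge\psi_0-\frac{\ln 2}{a}\ge EM-\frac{\ln2}{a}.\tag{2}
$$

The function $\psi_n$ is convex, by a result of Chen [16]. Indeed, write the maximum as a convex function $f$ of the endpoint $B_1$ of a Brownian motion. The Boué–Dupuis formula expresses $\psi_n(a)$ as the supremum, over adapted $u$, of
$$
E\Big[f\Big(B_1+a\int_0^1u\Big)-\frac a2\int_0^1|u|^2\Big],
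$$
and each of these functions of $a$ is convex.

Fix $\lambda<\lambda_1<\lambda_2<\lambda_3<\lambda_0$, and let $a_n$ minimize $\phi_n$ on $[\lambda,\lambda_2]$. The term $n/a$ makes $\phi_n$ strongly convex, so on this interval
$$
\phi_n(a)\ge\phi_n(a_n)+cn(a-a_n)^2.\tag{3}
$$
Until the proposition is proved, constants depend only on these parameters and on $B$.

**Lemma 5.** If $n$ is large enough and $\lambda<a_n<\lambda_2$, then $\phi_n(a_n)\le EM+Cn^{3/4}$.

*Proof.* Since $V(e^{2n})\le Cn$, there is an $m\in[n-n^{3/4},n]$ such that the modes with $|\ln k-m|\le n^{1/4}$ have total variance at most $Cn^{1/2}$. Let $Y$ be the sum of the lower modes, and $v\le Cn$ its variance. Let $F$ approximate the higher modes as in Lemma 3, with $\delta=e^{-m}$. The error in that lemma is $o(1)$, because $S(k)\le V(k)/k$. Thus $D=X-Y-F$ and $Y$ satisfy
$$
E\|D\|\le Cn^{3/4},\qquad \mathrm{Var}\,D(t)\le Cn^{1/2},\qquad e^{-m}E\|Y'\|=o(1).\tag{4}
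$$

Run the moving average defining $F$ on a circle of $2|I_m|$ grid points, and call its maximum $W$. By Lemma 1, $W$ is log-concave. Either half of this circle has the law of $F|_{I_m}$, so
$$
\tfrac12P(W>y)\le P(\max_{I_m}F>y)\le P(W>y).\tag{5}
$$
Put $\Lambda(a)=\ln Ee^{aW}$ and
$$
\tilde\phi(a)=\frac{av}2+\frac{m-n^{3/4}+\Lambda(a)}a .
$$
Apply Hölder's inequality with conjugate exponents $r$ and $n^{1/4}$, placing the errors in (4) in the second factor. With (2) and (5), this gives, on compact subsets of $(0,\infty)$,
$$
\phi_n(a/r)\le\tilde\phi(a)+Cn^{3/4},\qquad \tilde\phi(a/r)\le\phi_n(a)+Cn^{3/4}.
$$

Let $a$ now minimize $\tilde\phi$ on $[\lambda/2,\lambda_3]$. Since $a_n$ is a global minimizer of $\phi_n$,
$$
\phi_n(a_n)\le\phi_n(a/r)\le\tilde\phi(a)+Cn^{3/4}\le\phi_n(a_n)+C'n^{3/4}.\tag{6}
$$
Strong convexity gives $a=a_n+O(n^{-1/8})$. Hence $a$ is interior and $\tilde\phi'(a)=0$. With $y=\Lambda'(a)$ and $q=ay-\Lambda(a)$, this says
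$$
q=m-n^{3/4}-a^2v/2,\qquad \tilde\phi(a)=av+y.\tag{7}
$$
It remains to show that the signal nearly reaches the height $av+y$.

Let $\tilde P$ be the law of $W$ tilted by $e^{aW}$. It is log-concave with mean $y$, and
$$
P(W\in dw)=e^{-q-a(w-y)}\tilde P(dw).
$$
Let $s$ be its standard deviation. Integrating over $[y-cs,y-cs/2]$ gives $1\ge c'e^{-q+acs/2}$, so $s\le Cn$. Integrating over $(y-1,y]$ then gives
$$
P(W>y-1)\ge ce^{-q}/n.\tag{8}
$$
This also holds if $W$ is constant.

Next we count high points of $Y$. We have $\sum_{k\le j}\cos2\pi kt\le\min\{j,1/(4|t|)\}$. Summation by parts and monotonicity of $S$ give
$$
a^2\,\mathrm{Cov}(Y(0),Y(t))\le\gamma^2\min\{n,\ln(1/|t|)\}+C,\qquad\gamma^2=2\lambda_3^2/\lambda_0^2<2.
$$
By Kahane's convexity inequality and the moment bound for subcritical chaos [17], $\int e^{aY-a^2v/2}$ is bounded in $L^p$ for any fixed $1<p<2/\gamma^2$. The part of this integral over $\mathcal A=\{t:|Y(t)-av|\le\sqrt v\}$ has mean greater than $1/2$. It therefore exceeds $1/4$ with probability at least $c$, and on that event
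$$
|\mathcal A|\ge e^{-a^2v/2-C\sqrt n}.
$$

Combine this with (4) and (7). With probability at least $c/2$, there are $e^{q+n^{3/4}-C\sqrt n}$ translates of $I_m$, at mutual distance at least $\delta$, on which $Y\ge av-C\sqrt n$. The restrictions of $F$ to them are independent. By (5) and (8), $F$ exceeds $y-1$ on one of them with conditional probability $1-o(1)$.

Let $\Gamma(Y)$ be the lower decile of the grid maximum of $Y+F$, given $Y$. We have shown that $\Gamma(Y)\ge av+y-C\sqrt n$ with probability at least $c/2$. Since $\Gamma$ is 1-Lipschitz in the supremum norm, concentration raises this probability to $0.9$ after enlarging $C$. By (4),
$$
P(M\ge av+y-Cn^{3/4})\ge0.7>1-1/e.
$$
As $M$ is log-concave, $EM\ge av+y-Cn^{3/4}$. Equations (6) and (7) finish the proof. ∎

*Proof of Proposition 4.* Fix a large $n_0$. If $\ln N\le n_0$, the variance of $X$ is bounded and concentration suffices. Otherwise, at $n=\ln N$ we have $\phi_n(a)=aV(N/2)/2+n/a$, so $a_n=\lambda_2$.

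By (2) and (3), $|a_{n-1}-a_n|\le Cn^{-1/2}$. Decrease $n$ in unit steps. Either $a_n\ge\lambda_1$ until $n\in[n_0,n_0+1]$, or we meet an $n\ge n_0$ with $|a_n-\lambda_1|\le Cn_0^{-1/2}$.

In the second case, continue by halving $n$. Whenever $a_n$ is interior, Lemma 5 and (2) give
$$
\phi_{n/2}(a_n)\le EM+Cn^{3/4}\le\phi_{n/2}(a_{n/2})+C'n^{3/4}.
$$
Thus $|a_{n/2}-a_n|\le Cn^{-1/8}$ by (3). These changes sum to $O(n_0^{-1/8})$, so the minimizer stays interior.

In both cases, some $n\in[n_0,2n_0]$ has $a_n>\lambda$. Then $\phi_n'(\lambda)\le0$, that is, $\psi_n'(\lambda)\le n/\lambda^2$. By convexity,
$$
\psi_n(\lambda)\le\psi_n(0+)+n/\lambda\le EM+n/\lambda .
$$
Now (2) gives $\ln Ee^{\lambda(M-EM)}\le4n_0+\ln2$. ∎

Next we pass to the limit. Proposition 4 bounds the decay rate of the tail from below, and Lemma 2 bounds it from above. Convexity then forces the intensity of high points to be exactly exponential.

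*Proof of Theorem 1(a,b).* For $0<\lambda_0<\beta$, definition (1) gives the hypothesis of Proposition 4 with a fixed $B$. This proves the first assertion of (a), and tightness of $\widehat M_N$.

Assume from now on that $0<\beta<\infty$. There are $k_N\to\infty$ with $2\ln k_N/V_N(k_N)\to\beta^2$. The modes up to $k_N$ have variance $v\to\infty$, and their maximum is at most $(\beta+o(1))v$ with probability tending to one. Apply Lemma 2 to them, conditionally on the other modes. Every limiting tail function satisfies
$$
p(x+z)\ge e^{-\beta z}p(x),\qquad z\ge0.\tag{9}
$$
Fatou's lemma completes (a).

Let $U_N=X_N-EM_N$ on the grid and $U_N=-\infty$ elsewhere. The space of extended-valued usc functions is compact under convergence of hypographs. Taking the maximum and adding a continuous function are continuous operations there. Along a subsequence, $U_N$ converges jointly with the modes to some $U$ with finite maximum. We prove the following stronger form of (b).

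*Given $\mathcal F$, the points $(t,U(t))$ with $U(t)>-\infty$ are those of a Poisson process with intensity*
$$
Z(dt)\,\beta e^{-\beta x}dx,\tag{10}
$$
*keeping only the highest point over each $t$. Here $Z$ is a finite, nonzero, $\mathcal F$-measurable measure.*

For integers $L\ge2$, take $K=L^8$ and $\delta=1/(2L^2)$ in Lemma 3, and pass to a joint subsequential limit. Since $S(K)\le C\ln K/K$, we obtain stationary usc fields $\tilde U_K$, independent of $\mathcal F_K$ and of range $\delta$, with
$$
U-\epsilon_K\le X^{\le K}+\tilde U_K\le U+\epsilon_K,\qquad \sum_L E\epsilon_{L^8}<\infty .
$$
For a closed set $B$, put
$$
p_B(x)=P\big(\max_B(X^{\le K}+\tilde U_K)>x\mid\mathcal F_K\big).
$$

These functions satisfy (9), because for fixed $K$ the approximation changes the Fourier amplitudes by a bounded amount in $\ell^2$. Also, $\bar\Phi^{-1}(p_B)$ is concave. To pass both facts to the limit, first add a continuous function to the field, and then let it decrease to $0$ on $B$ and to $-\infty$ elsewhere.

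For fixed $B$, martingale convergence shows that $p_B$ converges weakly, almost surely, to the tail of $\max_BU$ given $\mathcal F$. In particular, maxima over disjoint closed sets are independent given $\mathcal F$.

Divide $\mathbb T$ into $L^2$ equal arcs $I$. They form three families, each consisting of independent arcs, so
$$
\sum_Ip_I(x)\le-3\ln(1-p_{\mathbb T}(x)).\tag{11}
$$
Almost surely this stays bounded as $L\to\infty$ for large $x$. By (9), the left side stays bounded for every $x$. We claim that, almost surely,
$$
\sup\{p_B(x):B\text{ an arc of length }1/L\}\to0.\tag{12}
$$

Let $V(k)=\sum_{j\le k}S(j)$. Suppose first that $V(k)=o(\ln k)$. Then $\|X^{\le K}\|=o(\ln L)$ almost surely. Stationarity and (9) give $p_B\le e^{2\beta\|X^{\le K}\|}p_{B'}$ for every translate $B'$ of $B$. Averaging over $L$ translates and using (11), we get $p_B\le L^{-1+o(1)}$.

Otherwise $V(k)\ge c\ln k$ along a sequence. For $0<\epsilon<1$, use a regular conditional law to define
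$$
w(t)=\sup\{x:P(U(t)\ge x\mid\mathcal F)\ge\epsilon\}.
$$
This function is usc and bounded above, and $w-X^{\le k}$ depends only on the modes above $k$. Apply Lemma 2 to the modes in $(k_0,k]$, and let $k\to\infty$ along the sequence. For a finite constant $b$,
$$
P(\max w>x+z\mid\mathcal F_{k_0})\ge e^{-bz}P(\max w>x\mid\mathcal F_{k_0}).
$$
As $k_0\to\infty$, both probabilities become indicators. Since $z$ is arbitrary, $\max w=-\infty$. Hence, almost surely,
$$
P(U(t)>-\infty\mid\mathcal F)=0\quad\text{for every }t.\tag{13}
$$
By compactness, $P(\max_BU\ge x\mid\mathcal F)$ is uniformly small over short arcs $B$. Using a fixed overlapping cover by such arcs proves (12).

Fix a closed set $C$. Remove every $L$th arc $I$, choosing the offset so that the removed arcs carry at most $1/L$ of the sum (11) at $x=0$. The remaining blocks $B$ are independent. By (9) and (12),
$$
\Lambda_C(x):=-\ln P(\max_CU\le x\mid\mathcal F)=\lim_{L\to\infty}\sum_Bp_{B\cap C}(x).
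$$
For a nonzero term $p$, put $g(x)=\bar\Phi^{-1}(p(x))$. Then $g(0)\to\infty$ uniformly over the terms. By (9), $g(x)-g(0)=O(1/g(0))$ on compact sets, and there
$$
\ln p(x)=\ln p(0)-g(0)[g(x)-g(0)]+o(1).
$$
Each term is thus log-convex up to a factor $1+o(1)$. Sums and limits preserve log-convexity, so $\Lambda_C$ is either zero or log-convex.

By (9), all slopes of $\ln\Lambda_C$ are at least $-\beta$. By (a), $\Lambda_C(x)=O(e^{-\lambda x})$ at $+\infty$ for every $\lambda<\beta$. Convexity then makes all slopes at most $-\beta$. Therefore
$$
\Lambda_C(x)=Z(C)e^{-\beta x}.
$$

Apply this to finite unions of rational arcs, and then to their decreasing limits. On closed sets, $Z$ is monotone, subadditive, additive on disjoint sets and continuous under decreasing limits. It extends to a Borel measure. Conditional independence now gives (10). ∎

*Proof of Theorems 2(a) and 1(c).* If $X$ converges uniformly, then $U-X$ is stationary and independent of $\mathcal F$. For $0<\beta<\infty$, it follows from (10) that $e^{-\beta X}Z$ is deterministic and rotation invariant. Thus $Z(dt)=ce^{\beta X(t)}dt$. The limit has mean zero, which fixes $c$ independently of the subsequence.

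If $\beta=0$, multiply the signal by $b_N(2)\to0$. The new spectra tend to zero pointwise, and the new value of (1) is $1$. The case just proved, with $X=0$, gives Theorem 1(c).

If $\beta=\infty$, split $X_N$ in law into independent signals $Y_N$ and $F_N$ with spectra $(S_N-\theta_N)_+$ and $\min(S_N,\theta_N)$. Let $\theta_N\to0$ slowly enough that $Y_N\Rightarrow X$ in the supremum norm. The cumulative variance of $F_N$ is $o(1)(1+\ln k)$, uniformly in $k$. After rescaling, Proposition 4 shows that $\max F_N-c_N\to0$ in probability, where $c_N$ is the mean of this grid maximum.

The same holds for the maximum over any fixed arc. Otherwise some arc of length $1/j$ has maximum below $c_N-\epsilon$ with probability at least $c$, along a subsequence. Shorten $j$ such arcs by $2\delta$ each. By Lemma 3, all their maxima are below $c_N-\epsilon/2$ with probability at least $c^j-o(1)$. The maximizer is uniform on the grid, so it falls in a gap with probability $2j\delta+o(1)$. For small $\delta$ this is a contradiction. Hence $M_N-c_N\Rightarrow\max X$. ∎

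For $1/f$ noise the series $X$ is only a distribution, and $Z$ has to be identified scale by scale. Characterizations by invariance appear in [18]. Shamov's, in particular, assumes a finite mean, which fails at $\beta=\sqrt2$. We obtain a substitute by a spine argument in the manner of [19].

*Proof of Theorem 2(b).* Taking $k=K$ in (1) gives $\beta\le\sqrt2$.

Let $\rho$ be smooth, even, nonincreasing on $[0,\infty)$ and supported in $[-1/8,1/8]$, with $\int\rho^2=1$. Then $g=\rho*\rho$ is also nonincreasing on $[0,\infty)$. For a white noise $\zeta$, define
$$
Y_s(t)=\int_0^s\!\!\int_{\mathbb T}e^{u/2}\rho(e^u|t-z|)\,\zeta(du,dz).
$$
Its covariance is $\int_0^sg(e^u|t|)du$, and $s\mapsto Y_s(t)$ is a standard Brownian motion.

On each half-circle this is a star-scale invariant field. We use the following known facts.

1. With probability tending to one, $\max Y_s\ge\sqrt2s-2\ln s$ ([20], Theorem 1.1).
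2. Almost surely, $\sup_{s,t}[Y_s(t)-\sqrt2s]<\infty$ ([21], Proposition 2.4).
3. For $\beta<\sqrt2$, the measures $e^{\beta Y_s-\beta^2s/2}dt$ converge on each arc, almost surely and in $L^1$, to a chaos $\mathcal M_\beta$. Mollification gives the same limit ([21], Theorem A).
4. Let $R_s=A+\sqrt2s-Y_s$. The measures $1_{\{R_u>0,\,u\le s\}}R_se^{\sqrt2Y_s-s}dt$ converge to the critical chaos $\mathcal M_{\sqrt2}$ once $A$ exceeds a finite random level. As $\beta\uparrow\sqrt2$, $\mathcal M_\beta/(\sqrt2-\beta)\to2\mathcal M_{\sqrt2}$ in probability ([21], Theorems 1.6 and 1.9, Corollary 2.5).

**Locality.** For $k\ne0$, the covariance of $Y_\infty$ has Fourier coefficient $|k|^{-1}\int_0^{|k|}\hat g$, and $\int_0^\infty\hat g=1/2$. We may therefore realize
$$
X=Y_\infty+H-\bar Y,
$$
where $\bar Y$ is the spatial mean of $Y_\infty$. The field $H$ is independent of $\zeta$, smooth and stationary, with covariance coefficients $|k|^{-1}\int_{|k|}^\infty\hat g$.

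We have $X_N=T_NX$, where $T_N$ has Fourier multiplier $1+d_k\sqrt{|k|}$, with $d_0=0$ and $d_k=\sqrt{S_N(|k|)}-|k|^{-1/2}$. Monotonicity and Scheffé's lemma give
$$
\Delta_N=\sum_k|d_{k+1}-d_k|\to0 .
$$
Smoothness gives $T_NH\to H$ and $T_NY_s\to Y_s$ uniformly.

Multiply the kernel of $T_N$ by a fixed smooth even cutoff $\chi$ with $\chi(0)=1$. Its multiplier changes, up to sign, by
$$
e_k=d_k\sum_j\hat\chi_j\big(\sqrt{|k|}-\sqrt{|k+j|}\big)+\sum_j\hat\chi_j(d_k-d_{k+j})\sqrt{|k+j|}.
$$
By evenness, the first sum is $O((1+|k|)^{-3/2})$. Hence $\sum_k(1+|k|)^{-1/2}|e_k|\le C_\chi\Delta_N$, and the cutoff changes $T_N(Y_\infty-Y_s)$ by $o(1)$ in norm.

Take the limit $U$ jointly with $(\zeta,H)$. Since $U_N$ depends only on the modes, (10) also holds given $(\zeta,H)$. The field $U+\bar Y-H-Y_s$ is the limit of $T_N(Y_\infty-Y_s)-EM_N$. Its measure in (10) is
$$
\mu_s=e^{\beta(\bar Y-H-Y_s)}Z .
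$$
The cutoff estimate shows that, on an open arc, $\mu_s$ is determined by the noise at scales above $s$ within distance $e^{-s}/4$ of the arc.

Write $\mu=\mu_0=e^{\beta Y_s}\mu_s$. By (13), $\mu$ has no atoms. By Theorem 1(a), $\mu(\mathbb T)$ has a finite moment of some positive order.

Let $Q$ be the Palm measure, possibly infinite:
$$
Q(\mathcal E)=E\int1\{\text{the configuration seen from }t\text{ lies in }\mathcal E\}\,\mu(dt).
$$
By stationarity, $Q$ is the product of $e^{\beta Y_s(0)}P$, on the noise up to scale $s$, and the Palm measure of $\mu_s$. Put $R_u=A+\sqrt2u-Y_u(0)$ for $A>0$, and $\mathcal B_A=\{R_u>0\text{ for all }u\}$.

**Finite mass.** We show that
$$
Q(\mathcal B_A)<\infty.\tag{14}
$$
For integers $s\ge1$, let
$$
\mathcal E_s=\{R_u>0,\ u\le s\}\cap\{e^{\beta Y_s(0)}\mu_s([-e^{-s},e^{-s}])\le1\}.
$$
In any arc of length $e^{-s}$, the points satisfying $\mathcal E_s$ have $\mu$-mass at most $1$. So $Q(\mathcal E_s)$ is finite. We bound it uniformly in $s$, and may assume it is nonzero.

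Under $Q(\cdot\mid\mathcal E_s)$, the path $(R_u)_{u\le s}$ is a driftless Brownian motion from $A$, conditioned to stay positive and weighted by a nondecreasing function of $R_s$. This follows from Girsanov's formula and $\beta\le\sqrt2$. Positive Brownian bridges increase stochastically with their endpoint, so the path dominates the unweighted one.

The unweighted path has density $R_s^{-1}/ER_s^{-1}$ with respect to the three-dimensional Bessel process, and this density is bounded in $L^2$. The Bessel process satisfies $\inf_u(R_u-u^{1/4})>-\infty$. Consequently, for some $A_1$ independent of $s$, with conditional probability at least $1/2$,
$$
Y_u(0)\le A_1+\sqrt2u-u^{1/4}\qquad(u\le s).\tag{15}
$$

The regression of $Y_u(t)$ on the path at $0$ is $\int_0^ug(e^v|t|)\,dY_v(0)$. As $g$ is monotone, this is an average of the values $Y_v(0)$, $v\le u$. For integers $u\ge1$ it therefore obeys the bound (15). The residual is independent of the path, and its supremum over $|t|\le e^{1-u}$ has uniformly Gaussian tails. So for some $A_2$, with conditional probability at least $1/4$,
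$$
\max_{|t|\le e^{1-u}}Y_u(t)\le A_2+\sqrt2u-\tfrac12u^{1/4}\qquad(u=1,\dots,s).\tag{16}
$$

Let $D_u=\{e^{-u}<|t|\le e^{1-u}\}$ and
$$
\mathcal H_u=\{\mu_u(D_u)>\exp[-\beta(\sqrt2u-\tfrac14u^{1/4})]\}.
$$
With probability tending to one, $\|Y_u'\|\le ue^u$. By fact 1, for large $u$ there is, with probability at least $1/2$, an arc of length $e^{-u}/u$ on which $Y_u\ge\sqrt2u-3\ln u$. This arc is independent of $\mu_u$. Thus any fixed arc $J$ of that length satisfies
$$
P(\mu_u(J)>a)\le2P\big(\mu(\mathbb T)>ae^{\beta(\sqrt2u-3\ln u)}\big).
$$
Covering $D_u$ by $Cu$ such arcs gives $P(\mathcal H_u)\le Cu^Ce^{-cu^{1/4}}$.

For $u<s$, the event $\mathcal H_u$ uses noise disjoint from that determining $\mathcal E_s$ and $\mu$ near the root. Hence $Q(\mathcal H_u\mid\mathcal E_s)=P(\mathcal H_u)$. Choose $u_0$ with $\sum_{u\ge u_0}P(\mathcal H_u)\le1/8$.

Call a point good if it satisfies $\mathcal E_s$, (16), and none of the $\mathcal H_u$ with $u_0\le u<s$. The expected mass of the good points is at least $Q(\mathcal E_s)/8$. Around a good point, the mass at distances between $e^{1-s}$ and $e^{1-u_0}$ is at most
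$$
\sum_ue^{\beta(A_2-u^{1/4}/4)}<\infty .
$$
The good points closer than $e^{1-s}$ have mass at most $6$. Covering $\mathbb T$ by arcs of length $e^{-u_0}$ therefore bounds the total good mass by a deterministic constant. Thus $\sup_sQ(\mathcal E_s)<\infty$.

To deduce (14), put
$$
O_s(t)=e^{-s}\max_{|t'-t|\le2e^{-s}}|Y_s'(t')|.
$$
The sum $\sum_{s\le n}O_s(t)$ has mean at most $Cn$. It is a supremum of centred Gaussian variables, each with variance at most
$$
\int_0^n\Big(C\sum_{s\ge u}e^{u-s}\Big)^2du\le C'n .
$$
Apply concentration on an $e^{-n}$-net, and the Borel–Cantelli lemma. Almost surely, for large $n$ and every $t$, at least half of the $s\le n$ are such that $Y_s$ oscillates by at most a fixed constant on $[t-e^{-s},t+e^{-s}]$.

Since $\mu$ has no atoms, a point satisfying $\mathcal B_A$ then satisfies $\mathcal E_s$ for a set of $s$ of lower density at least $1/2$. Fatou's lemma proves (14).

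**Identification.** Let $t_N^*$ be the grid maximizer of $X_N$. By stationarity, $Y_s(t_N^*)$ has the law of $Y_s(0)$ conditioned on a convex cone, so its variance is at most $s$. The same bound holds for the maximizer $t^*$ of $U$. By (10), $t^*$ is unique and has conditional law $Z/Z(\mathbb T)$.

Choose $s_j\ge j^2$ such that $EY_{s_j}(t^*)/s_j$ converges to some $\beta'\le\sqrt2$. Chebyshev's inequality and the Borel–Cantelli lemma give
$$
R_{s_j}/s_j\to\nu:=\sqrt2-\beta'\qquad Q\text{-almost everywhere}.
$$

On the noise up to scale $s$, the finite measure $Q(\cdot\cap\mathcal B_A)$ has density
$$
1_{\{R_u>0,\,u\le s\}}\,e^{\beta Y_s(0)}h_s(R_s)\tag{17}
$$
with respect to $P$, where $h_s$ does not depend on $A$. Given its endpoint, the path is therefore a Brownian bridge conditioned to stay positive.

Use this at time $s_j$. The killed heat kernel is $\sqrt{2/\pi s}\,e^{-(x^2+y^2)/2s}\sinh(xy/s)$. Letting $j\to\infty$ shows that, under $Q(\cdot\mid\mathcal B_A)$, the path $R$ is Brownian motion with drift $\nu$, conditioned never to hit zero.

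Put $\varphi(r)=1-e^{-2\nu r}$, or $\varphi(r)=r$ if $\nu=0$. Then (17) equals
$$
c_A\,1_{\{R_u>0,\,u\le s\}}\,\varphi(R_s)\,e^{\beta'Y_s(0)-\beta'^2s/2},\qquad c_A=Q(\mathcal B_A)/\varphi(A).\tag{18}
$$
The conditioned process started at $A'>A$ stays above $A'-A$ with probability $\varphi(A)/\varphi(A')$. Hence $c_A=c$ does not depend on $A$, and $c>0$ by fact 2. Comparing (17) and (18) at a fixed value of $R_s$, for different $A$, gives $\beta'=\beta$.

Translated to $t$, expression (18) is the conditional mean density of $\mu$ restricted to the points satisfying $\mathcal B_A$. Let $s\to\infty$ by martingale convergence, and then let $A\to\infty$ using fact 2. If $\beta=\sqrt2$, fact 4 gives $\mu=c\mathcal M_\beta$. If $\beta<\sqrt2$, the restricted measure is at most $c\mathcal M_\beta$ and has mean mass $c\varphi(A)\to c$, so the same conclusion holds. Thus
$$
Z(\mathbb T)=c\int e^{\beta(H-\bar Y)}d\mathcal M_\beta .
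$$

For $\beta<\sqrt2$, fact 3 shows that this is a constant multiple of the total chaos mass of $X$. Remy's theorem [7] states that this mass, normalized to mean one, has moments
$$
\Gamma(1-p\kappa)/\Gamma(1-\kappa)^p,\qquad p<1/\kappa .
$$
Its logarithm is therefore distributed as $\kappa G'$ plus a constant. Fact 4 extends this to $\beta=\sqrt2$. Centring removes the constant, and with it the dependence on the subsequence. ∎

As an application, fix a nonincreasing spectral density $\sigma$ on $(0,1/2]$, regularly varying at $0$ with index $-\alpha$. Take $S_N(k)=\sigma(k/N)/\sigma(1/N)$, so that $S(k)=k^{-\alpha}$.

**Corollary 1.** Up to location and scale, the limit laws of $M_N$ are the following.

- For $\alpha<1$, the limit is $G$.
- For $\alpha>1$, the limit is $\max X$.
- For $\alpha=1$, every subsequential limit is $G+\kappa G'$ with $0\le\kappa\le1$. A subsequence has this limit if and only if (1) holds along it with $\beta^2=2\kappa$.

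*Proof.* For $\alpha<1$, definition (1) gives $\beta=0$. For $\alpha>1$, Potter's bounds keep $V_N(N/2)$ bounded, so $\beta=\infty$. For $\alpha=1$, apply Theorems 1(c) and 2(b) along further subsequences. The converse holds because the skewness of $G+\kappa G'$ is strictly decreasing in $\kappa\in[0,1]$. ∎

The whole line of laws occurs. The density $\sigma(f)=f^{-1}[\ln(e/f)]^{\kappa-1}$ has $\beta^2=2\kappa$ for $0<\kappa\le1$.

Finally, take the model of [2], $S_N(k)=k^{-\alpha}$, and put
$$
\kappa(\alpha,N)=\min\Bigg\{1,\ \frac{\sum_{k\le N/2}k^{-1}}{\sum_{k\le N/2}k^{-\alpha}}\Bigg\}.
$$

**Corollary 2.** For any nonnegative $\epsilon_N\to0$, with $\kappa=\kappa(\alpha,N)$,
$$
\sup_{0\le\alpha\le1+\epsilon_N}d_{\rm TV}\big(\sqrt{2\kappa}\,\widehat M_N,\ \widehat G+\kappa\widehat G'\big)\to0 .
$$
Uniformly in the same range,
$$
\mathrm{Var}\,M_N\sim\frac{\pi^2}{12}\Big(\kappa+\frac1\kappa\Big),\qquad
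\mathrm{skewness}(M_N)=\frac{12\sqrt6\,\zeta(3)}{\pi^3}\,\frac{1+\kappa^3}{(1+\kappa^2)^{3/2}}+o(1),\tag{19}
$$
where $\zeta(3)=\sum_kk^{-3}$.

*Proof.* It suffices to treat sequences $\alpha_N$ on one side of $1$ along which $\kappa$ converges. If $\alpha_N\ge1$, then $S(k)=1/k$ and $\beta=\sqrt2$.

If $\alpha_N\le1$, the ratio $V_N(k)/\sum_{j\le k}j^{-1}$ is nondecreasing in $k$, so $\beta^2=2\lim\kappa$. When this limit is positive, $\alpha_N\to1$ and Theorem 2(b) applies. When it is zero, the spectra $\kappa S_N$ have $S=0$ and $\beta=\sqrt2$, and Theorem 2(a) applies. ∎

The crossover variable is thus $x=(1-\alpha)\ln N$, with $\kappa\to x/(e^x-1)$ for $x>0$. The crossover window shrinks towards $\alpha=1$ only as $1/\ln N$. At $N=2^{15}$, the leading term in (19) gives skewnesses $1.14$, $1.09$ and $0.87$ at $\alpha=0.5$, $0.7$ and $0.9$. This suggests that the change seen near $\alpha=0.5$ in [2,3] is the edge of this window. We have no error bound at a given $N$, so this comparison is only indicative.

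Two questions remain. We have not computed the centring $EM_N$ or the rate of approach to the limits. Also, for limiting spectra outside Theorem 2 with $0<\beta<\infty$, Theorem 1 fixes the Gumbel component and its temperature, but we have not shown that $Z$ is independent of the subsequence. For such spectra with $\beta=\infty$, we prove only the moment bound.
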